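\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kc}{{\mathcal{K}^c}}
\newcommand{\M}{M^n}
\newcommand{\Pos}{P^n}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\vlo}{\underline{v}}
\newcommand{\vup}{\overline{v}}
\DeclareMathOperator{\conv}{conv}

\title{Monotonic extensions of incomplete cooperative games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An incomplete cooperative game specifies the worths of only some coalitions. If it is monotonic and the worth of the grand coalition is known, it can be completed by visiting the remaining coalitions in some order and giving each the least or the greatest worth still available. For player-centered games, \v{C}ern\'y and Grabisch proved that these completions are exactly the extreme monotonic extensions, and that every monotonic extension is a convex combination of them. We prove this theorem by one short induction, in which all unknown worths are shifted by the same amount. The proof uses no polyhedral theory and covers every family of known coalitions that contains the empty and the grand coalition.
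\end{abstract}

\section{Introduction}

A cooperative game with transferable utility assigns a worth to every coalition of a finite set $N$ of players. Solution concepts, such as the core and the Shapley value~\cite{Shapley}, turn these exponentially many numbers into payoffs. An \emph{incomplete game} models the case in which the worths are available only on a family $\K\subseteq 2^N$. One then works with its \emph{extensions}, the complete games of a given class that agree with the data.

The model is due to Willson~\cite{Willson}. Masuya and Inuiguchi~\cite{MI} examined superadditive extensions, \v{C}ern\'y et al.~\cite{CBHH} positive and convex ones, and \v{C}ern\'y~\cite{Cerny} used extensions to approximate solution concepts. \v{C}ern\'y and Grabisch~\cite{CG} treated \emph{player-centered} games, in which the known nonempty coalitions are those containing one fixed player.

\medskip

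Our subject is their description of the monotonic extensions by extreme games~\cite[Theorems~13 and~14]{CG}. Their paper does not single out a main theorem; we take this one, as it has the most involved proof. That proof establishes extremality by counting binding constraints. For the converse, it sorts the coalitions into layers along the tight inequalities of an extreme game, and shows by a perturbation that no coalition is missed. It then reads off an ordering and checks by induction that this ordering reproduces the game.

The shortest alternative we know of goes through order polytopes, studied by Geissinger~\cite{Geissinger} and Stanley~\cite{Stanley}. The monotonic extensions form a \emph{marked order polytope} in the sense of Ardila, Bliem and Salazar~\cite{ABS}, and the faces of such polytopes were investigated by Jochemko and Sanyal~\cite{JS} and by Pegel~\cite{Pegel}. Pegel's Proposition~3.2 implies, through a dimension count, that a point is a vertex if and only if every connected component of each of its level sets contains a marked element (here, a known coalition). To obtain the theorem from this criterion, one must still order the elements of each component, match the vertices with the recursive construction in both directions, and invoke the theorem that a bounded polyhedron is the convex hull of its vertices.

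\medskip

Our proof needs no components, layers or dimension count, and it yields the convex combination directly. We let $\K$ vary, and we add the same constant to \emph{all} unknown worths of an extension. This leaves every inequality between two unknown coalitions unchanged. Hence the shift can be continued, upwards or downwards, until some unknown worth reaches a bound imposed by the known ones. Declaring that worth known is exactly one step of the construction of \v{C}ern\'y and Grabisch, so induction applies.

The ingredients have precedents. The construction is from~\cite{CG}, where a constant is also added to unknown worths, though only on one connected piece of a level set. Lower and upper games are standard tools~\cite{MI,CBHH}. Following a line in both directions until constraints become tight is the usual proof that a bounded polyhedron is generated by its vertices. Moving many coordinates by a common amount is familiar from the proof of half-integrality for vertex cover~\cite[Chapter~14]{Vazirani}. Our contribution is the observation that the uniform shift always ends in the set of extensions of a game with one more known coalition, so that no other face has to be understood.

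\medskip

Section~2 fixes the notation. Section~3.1 contains the whole proof of the main result, Theorem~\ref{thm:main}. Section~3.2 gives a direct proof of the other description by extreme games in~\cite{CG}, which concerns positive extensions of player-centered games. Section~4 records consequences for the core and the Shapley value.

\section{Preliminaries}

Let $N$ be a set of $n\geq1$ players. We write $i$ for $\{i\}$, regard set functions as vectors, and compare them coordinatewise.

\begin{definition}
A point $e$ of a convex set $Q$ is \emph{extreme} if $z=0$ is the only vector with $e+z\in Q$ and $e-z\in Q$.
\end{definition}

\subsection{Classical cooperative games}

\begin{definition}
A \emph{cooperative game} $(N,w)$ is given by a function $w\colon2^N\to\R$ with $w(\emptyset)=0$. Its \emph{M\"obius transform} is the unique function $m^w$ such that $w(S)=\sum_{T\subseteq S}m^w(T)$ for all $S\subseteq N$. The game is \emph{monotonic} if $w(S)\leq w(T)$ whenever $S\subseteq T$, and \emph{positive} if $m^w\geq0$. These two classes are denoted by $\M$ and $\Pos$.
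\end{definition}

The \emph{core} $\Core(w)$ consists of the vectors $x\in\R^N$ with $\sum_{k\in S}x_k\geq w(S)$ for all $S\subseteq N$ and with equality for $S=N$. The \emph{Shapley value} is the linear map $\phi$ given by $\phi_k(w)\coloneqq\sum_{S\ni k}m^w(S)/|S|$.

\subsection{Incomplete cooperative games}

\begin{definition}
An \emph{incomplete game} $(N,\K,v)$ consists of a family $\K\subseteq2^N$ containing $\emptyset$ and a function $v\colon\K\to\R$ with $v(\emptyset)=0$. It is \emph{monotonic} if $v(S)\leq v(T)$ for all $S\subseteq T$ in $\K$. It is \emph{player-centered}, or \emph{$i$-centered}, if $\K=\{S\subseteq N\mid i\in S\}\cup\{\emptyset\}$ for a player $i$.
\end{definition}

Coalitions in $\K$ are called \emph{known}, and those in $\Kc\coloneqq2^N\setminus\K$ \emph{unknown}.

\begin{definition}
For a class $C$ of games, $C(v)$ is the set of games in $C$ that agree with $v$ on $\K$. Its members are the \emph{$C$-extensions} of $(N,\K,v)$, and $(N,\K,v)$ is \emph{$C$-extendable} if there is at least one.
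\end{definition}

The sets $\M(v)$ and $\Pos(v)$ are convex, being defined by linear conditions.

\section{Extensions of incomplete games}

\subsection{Monotonic extensions}

In this subsection $\K$ is any family containing $\emptyset$ and $N$, which includes the player-centered case. For $S\subseteq N$, put
\[
\vlo(S)\coloneqq\max_{A\in\K,\ A\subseteq S}v(A)
\qquad\text{and}\qquad
\vup(S)\coloneqq\min_{A\in\K,\ S\subseteq A}v(A).
\]

\begin{theorem}\label{thm:bounds}
An incomplete game $(N,\K,v)$ with $N\in\K$ is $\M$-extendable if and only if it is monotonic. In that case $\vlo,\vup\in\M(v)$, and $\vlo\leq w\leq\vup$ for all $w\in\M(v)$.
\end{theorem}

\begin{proof}
A restriction of a monotonic game is monotonic. Conversely, if $v$ is monotonic, then $\vlo=\vup=v$ on $\K$. Both games are monotonic, since enlarging $S$ adds terms to the maximum and removes terms from the minimum. The bounds on $w(S)$ follow by comparing $S$ with its known subsets and supersets.
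\end{proof}

We now recall the construction from~\cite{CG}. Take an ordering $\sigma$ of $\Kc$ and a vector $x\in\{0,1\}^{\Kc}$. Let $\mathcal{L}_\sigma(S)$ consist of the known coalitions and those preceding $S$ in $\sigma$. The game $v_{\sigma,x}$ equals $v$ on $\K$, and on $\Kc$ it is defined along $\sigma$ by
\begin{equation}\label{eq:construction}
v_{\sigma,x}(S)\coloneqq
\begin{cases}
\max\{v_{\sigma,x}(A)\mid A\in\mathcal{L}_\sigma(S),\ A\subsetneq S\}&\text{if }x_S=0,\\
\min\{v_{\sigma,x}(A)\mid A\in\mathcal{L}_\sigma(S),\ S\subsetneq A\}&\text{if }x_S=1.
\end{cases}
\end{equation}
Let $G(v)$ be the set of all games $v_{\sigma,x}$.

A \emph{successor} of a monotonic $v$ is the restriction $v'$ of $\vlo$ or of $\vup$ to $\K\cup\{S\}$, for some $S\in\Kc$. It is again monotonic, and $\M(v')\subseteq\M(v)$. The first step of~\eqref{eq:construction} chooses a successor, and the remaining steps apply the same construction to it. Thus, for $\Kc\neq\emptyset$,
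\begin{equation}\label{eq:recursion}
G(v)=\bigcup_{v'\text{ successor of }v}G(v').
\end{equation}

\begin{theorem}\label{thm:main}
Let $(N,\K,v)$ be an $\M$-extendable incomplete game with $N\in\K$. Then
\[
\M(v)=\conv G(v),
\]
and the extreme points of $\M(v)$ are exactly the games $v_{\sigma,x}$.
\end{theorem}

\begin{proof}
We use induction on $|\Kc|$. If $\Kc=\emptyset$, then $\M(v)=G(v)=\{v\}$, so assume $\Kc\neq\emptyset$.

\smallskip
\emph{Every $e\in G(v)$ is an extreme point of $\M(v)$.}
By~\eqref{eq:recursion} and induction, $e$ is an extreme point of $\M(v')$ for a successor $v'$, defined on $\K\cup\{S\}$, say. If $e\pm z\in\M(v)$, then both numbers $e(S)\pm z(S)$ lie in $[\vlo(S),\vup(S)]$. As $e(S)$ is an endpoint of this interval, $z(S)=0$. Hence $e\pm z\in\M(v')$, and so $z=0$.

\smallskip
\emph{Every $w\in\M(v)$ lies in $\conv G(v)$.}
Let $\chi$ be $1$ on $\Kc$ and $0$ on $\K$, and put
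\[
a\coloneqq\min_{S\in\Kc}\bigl(w(S)-\vlo(S)\bigr)\geq0,
\qquad
b\coloneqq\min_{S\in\Kc}\bigl(\vup(S)-w(S)\bigr)\geq0.
\]
Let $u$ be either $w-a\chi$ or $w+b\chi$. Then $\vlo\leq u\leq\vup$, and $u$ meets one of these bounds at an unknown coalition, so $u$ extends a successor $v'$. To see that $u$ is monotonic, take $S\subseteq T$. If both are unknown, then $u(T)-u(S)=w(T)-w(S)\geq0$. Otherwise some $A\in\{S,T\}$ is known, and
\[
u(S)\leq\vup(S)\leq v(A)\leq\vlo(T)\leq u(T).
\]
By induction and~\eqref{eq:recursion}, $u\in\M(v')=\conv G(v')\subseteq\conv G(v)$. Since $w$ lies on the segment from $w-a\chi$ to $w+b\chi$, it also belongs to $\conv G(v)$.

\smallskip
The two claims give $\M(v)=\conv G(v)$. There are no further extreme points, because a convex combination with positive weights on two distinct games is not extreme.
\end{proof}

For player-centered $\K$, Theorems~\ref{thm:bounds} and~\ref{thm:main} give Theorems~12--14 of~\cite{CG} in full. In that case $\vlo(S)=0$ and $\vup(S)=v(S\cup i)$ for $S\in\Kc$, and these two games are called $v_1$ and $v_0$ there.

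We remark that the proof uses only that $2^N$ is a finite poset in which every element lies between two known ones. It therefore describes, without change, the vertices of the marked order polytope of any finite poset whose minimal and maximal elements are marked.

\subsection{Positive extensions}

Let $(N,\K,v)$ be $i$-centered, so that $\Kc$ consists of the nonempty subsets of $N\setminus i$. There are unique numbers $d_T$, $T\subseteq N\setminus i$, such that
\[
v(S\cup i)=\sum_{T\subseteq S}d_T\qquad\text{for all }S\subseteq N\setminus i.
\]
In the notation of~\cite{CG}, $d_T=m^v(T\cup i)$. The incomplete game is \emph{positive} if all $d_T$ are nonnegative. For $y\in\R^{\Kc}$, set $y_\emptyset\coloneqq0$ and define a game $p_y$ by
\[
m^{p_y}(T)\coloneqq y_T,\qquad m^{p_y}(T\cup i)\coloneqq d_T-y_T\qquad(T\subseteq N\setminus i).
\]
The next statement collects Theorems~6--8 of~\cite{CG}. The pairing of $T$ with $T\cup i$ comes from that paper. Using it as an equivalence removes the need for a general criterion of extremality.

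\begin{theorem}\label{thm:positive}
An $i$-centered game $(N,\K,v)$ is $\Pos$-extendable if and only if it is positive. In that case
\[
\Pos(v)=\{p_y\mid0\leq y_T\leq d_T\text{ for all }T\in\Kc\},
\]
and the extreme points of this set are the games $p_y$ with $y_T\in\{0,d_T\}$ for all $T\in\Kc$.
\end{theorem}

\begin{proof}
Any game $w$ satisfies $w(S\cup i)=\sum_{T\subseteq S}\bigl(m^w(T)+m^w(T\cup i)\bigr)$ for $S\subseteq N\setminus i$. By uniqueness of the $d_T$, it extends $v$ if and only if $m^w(T)+m^w(T\cup i)=d_T$ for all $T\subseteq N\setminus i$, that is, if and only if $w=p_y$ for some $y$. The game $p_y$ is positive exactly when $0\leq y_T\leq d_T$ for all $T\subseteq N\setminus i$, which proves the first two assertions. The map $y\mapsto p_y$ is affine and injective, so the extreme points of $\Pos(v)$ are the images of the corners of the box $\prod_{T\in\Kc}[0,d_T]$.
\end{proof}

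\section{Approximations of solution concepts}

Following~\cite{Cerny,CG}, we write $\cup\mathcal{S}(C)$ and $\cap\mathcal{S}(C)$ for the union and the intersection of the solutions $\mathcal{S}(w)$ over all $w\in C(v)$. The statements on the core below include Theorem~15 of~\cite{CG}, and we use the same comparison of cores as that paper.

\begin{theorem}\label{thm:solutions}
Let $(N,\K,v)$ be an incomplete game with $N\in\K$.
\begin{enumerate}
\item If it is monotonic, then $\cup\Core(\M)=\Core(\vlo)$, $\cap\Core(\M)=\Core(\vup)$, and $\cup\phi(\M)$ is the convex hull of the vectors $\phi(v_{\sigma,x})$.
\item If it is $i$-centered and positive, then $\cup\Core(\Pos)=\Core(p_0)$ and $\cap\Core(\Pos)=\Core(p_d)$, where $d=(d_T)_{T\in\Kc}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The claim on $\phi$ follows from Theorem~\ref{thm:main} by linearity. Two extensions $u\leq w$ agree on $N$, so $\Core(w)\subseteq\Core(u)$. It is therefore enough to find the least and the greatest extension in each class. In $\M(v)$ they are $\vlo$ and $\vup$, by Theorem~\ref{thm:bounds}. In $\Pos(v)$ they are $p_0$ and $p_d$, by Theorem~\ref{thm:positive}, since $p_y(S)=\sum_{T\subseteq S}y_T$ for $S\in\Kc$.
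\end{proof}

In the second case $p_0=\vlo$, while $p_d(S)=\vup(S)-v(i)$ for $S\in\Kc$. The arXiv version of~\cite{CG} specifies $v_0$ both by its worths, which give $\vup$, and by its M\"obius transform, which gives $p_d$. The two agree when $v(i)=0$, and the result for positive extensions refers to the latter.

\section{Conclusions}

When the grand coalition is known, every monotonic extension of a game with unknown coalitions lies on a segment whose two ends are monotonic extensions of successors. Together with the bounds $\vlo\leq w\leq\vup$, this accounts for the theorem of \v{C}ern\'y and Grabisch. Dropping the player-centered assumption is what makes the induction available, since a successor of a player-centered game is no longer player-centered.

We have not revisited the results of~\cite{CG} on convex and superadditive extensions, on the Shapley intervals of individual players, or on the $\tau$-value. Our argument relies on each constraint comparing just two worths. A uniform shift can violate $w(S)+w(T)\leq w(S\cup T)$ when all three coalitions are unknown, so superadditive extensions would require a further idea.

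\end{document}
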